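# Multilevel Particle Methods of Nearly Optimal Complexity for the Two–Phase Stefan Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the two–phase Stefan problem on the unit cube in $\mathbb R^d$, $d\ge2$, with constant material parameters and with the boundary kept at the melting temperature. The initial enthalpy and the heat source are merely bounded. We construct a randomized multilevel method which approximates the whole evolution with root mean square error $\varepsilon$ (enthalpy in $H^{-1}$, temperature in $L^2$) in an expected number of $\mathcal O(\varepsilon^{-d}|\log\varepsilon|^\gamma)$ operations, where $\gamma$ depends only on $d$. Up to the logarithm, this is the cost of a single time step on a grid of mesh size $\varepsilon$. No regularity or non–degeneracy of the free boundary is required. Every method based on point values of the data needs at least $c\,\varepsilon^{-d}$ operations on this class of data, even if no change of phase takes place.

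**Key words:** Stefan problem, variational inequalities, multilevel methods, particle methods, optimal complexity

**AMS (MOS) subject classifications:** 65M55, 65M75, 65Y20, 35R35

## Chapter 1. Introduction

Let $\Omega=(0,1)^d$, $d\ge2$, and $\Omega_T=\Omega\times(0,T)$. The two–phase Stefan problem asks for an enthalpy $e$ and a temperature $u$ with

$$e_t-\Delta u=f,\quad e\in\mathcal H(u)\ \text{ in }\Omega_T,\qquad u=0\ \text{ on }\partial\Omega\times(0,T),\qquad e(0)=e_0. \tag{1.1}$$

After scaling the latent heat to one, the graph $\mathcal H$ reads

$$\mathcal H(z)=\begin{cases}a_1z,&z<0,\\ [0,1],&z=0,\\ a_2z+1,&z>0,\end{cases} \tag{1.2}$$

with constants $a_1,a_2>0$. We only assume that the data are measurable and satisfy

$$|e_0|\le M,\qquad |f|\le M \tag{1.3}$$

for some fixed $M\ge2$. In particular, mushy regions, nucleation and changes of topology may occur. The error of a possibly random approximation $(\hat e,\hat u)$ is measured in the usual norms,

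$$\mathcal E(\hat e,\hat u)^2=\sup_{0\le t\le T}\mathbb E\,\|e(t)-\hat e(t)\|^2_{H^{-1}(\Omega)}+\mathbb E\,\|u-\hat u\|^2_{L^2(\Omega_T)}. \tag{1.4}$$

Each implicit time step for (1.1) is an elliptic variational inequality of the second kind. Kornhuber [13] introduced monotone multigrid methods for these problems and proved global convergence. For non–degenerate problems in the plane he also obtained asymptotic rates close to those of linear multigrid. For the related obstacle problem, global rates were derived later, for example by Badea [1]. Park [20] gives sharp mesh–dependent bounds, and Chen, Peng and Wang [5] give a randomized solver of nearly linear complexity. Behind this line of work is the question whether a change of phase makes heat conduction substantially more expensive to compute.

Fast solvers for one time step do not settle this question, because the number of unknowns is already too large. With mesh size $h$ and time step $\tau\sim h$, Elliott [8] proves the order $h^{1/2}$. Jerome and Rose [12] obtain essentially first order for $\tau\sim h^2$ under a boundedness hypothesis. Rulla and Walkington [22] obtain essentially first order in both $h$ and $\tau$ for $d=2$ and more regular data. Even such an estimate leads to about $\varepsilon^{-d-1}$ unknowns for the accuracy $\varepsilon$. Adaptive meshes have been analyzed by Nochetto, Paolini and Verdi [17], but we know of no method for (1.1) whose proven complexity matches a lower bound.

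In this paper we determine the complexity of (1.1)–(1.3) up to logarithmic factors. For $h=2^{-j}$ and $N=h^{-d}$, we construct a randomized method with

$$\mathcal E(\hat e,\hat u)\le C\,j\,h,\qquad \mathbb E(\text{number of operations})\le C\,j^{\gamma}N. \tag{1.5}$$

The result is a list of events, from which $\hat e$ and $\hat u$ can be evaluated anywhere in $\Omega_T$ at polylogarithmic cost. Thus *all time steps together cost about as much as one multigrid cycle*. Conversely, $N$ point values of the data cannot guarantee an error below $ch$. Arithmetic operations, rounding, elementary functions, memory accesses, uniform random numbers and point values of $e_0$ and $f$ are counted at unit cost.

We keep one construction principle of [13]: the phases change only on the finest grid, so that the coarse levels see a linear problem. In Chapter 2, heat is carried by $\mathcal O(N)$ random walkers, each of which melts or freezes at most one node. Related particle models were studied by Chayes and Swindle [4], Gravner and Quastel [9], Landim and Valle [14] and De Masi et al. [6]. The underlying reaction–diffusion approximation is close to that of Hilhorst et al. [11]. We obtain the error bound in (1.5) by conditioning on the history of the phases.

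Following all walkers step by step would cost $Nh^{-2}$ operations. In Chapter 3, walkers far from the opposite phase are therefore merged into packets on coarser grids. Long steps away from the boundary go back to Muller [16], see also [19], and Plapp and Karma [21] use them for solidification. However, for $d\ge3$ and thin boundaries such schemes can need polynomially many steps per walker (cf. Binder and Braverman [2]). Chapter 4 shows that thin remnants of a phase occur too rarely to matter, provided that the source is sampled along subspaces of codimension two.

Our analysis is restricted to the cube, to the graph (1.2) and to the boundary condition in (1.1). The exponent $\gamma$ has not been optimized, and we report no computations. The lower bound reflects the roughness of the data and says nothing about smoother classes. Whether a deterministic method can achieve (1.5) remains open.

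## Chapter 2. Particle Approximations

Throughout, $c$ and $C$ denote positive constants depending only on $d,T,M,a_1,a_2$, and $j$ is assumed to exceed such a constant.

We use the following standard facts (cf. [3, 23]). Problem (1.1) has a unique weak solution with $e\in C([0,T];L^1(\Omega))$ and $u\in L^2(0,T;H^1_0(\Omega))$, and

$$\|e\|_{L^\infty(\Omega_T)}+\|\nabla u\|_{L^2(\Omega_T)}\le C .$$

Any two solutions $e,\bar e$ with sources $f,\bar f$ satisfy

$$\|e(t)-\bar e(t)\|_{L^1}\le\|e(s)-\bar e(s)\|_{L^1}+\int_s^t\|f-\bar f\|_{L^1},\qquad s\le t. \tag{2.1}$$

We write $e=a(u)+\chi$, where $\chi$ is the projection of $e$ onto $[0,1]$, $a(z)=a_1z$ for $z\le0$ and $a(z)=a_2z$ for $z\ge0$.

Let $n=2^j=1/h$ and $\mathcal N=\{1,\dots,n-1\}^d$. For $p\in\mathcal N$, let $\lambda_p$ be the multilinear nodal basis function at the point $hp$. Then $d\mu_p=h^{-d}\lambda_p\,dx$ is a probability measure. Restriction and prolongation are given by

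$$Rv(p)=\int v\,d\mu_p,\qquad Pv=\sum_{p\in\mathcal N}v(p)\lambda_p .$$

Let $A_h=A_1+\dots+A_d$, where $A_i$ is the negative second difference quotient in direction $i$ with zero boundary values. We put $(v,w)_h=h^d\sum_pv(p)w(p)$, with norm $\|\cdot\|_h$, and $\|v\|_{-1,h}^2=(v,A_h^{-1}v)_h$. The operators $P$ and $R$ are adjoint, and we have the usual estimates

$$\begin{gathered}\|Pv\|_{L^2}\le\|v\|_h,\qquad \|Pv\|_{H^{-1}}\le C\|v\|_{-1,h},\\ \|w-PRw\|_{L^2}\le Ch\|w\|_{H^1_0},\qquad \|w-PRw\|_{H^{-1}}\le Ch\|w\|_{L^2}.\end{gathered} \tag{2.2}$$

As an intermediate step, which is never computed, we use the semi–discrete enthalpy scheme

$$e_h'+A_hu_h=Rf,\qquad e_h=a(u_h)+\chi_h\in\mathcal H(u_h),\qquad e_h(0)=Re_0. \tag{2.3}$$

Since $A_h$ is a symmetric, diagonally dominant M–matrix, (2.3) has the discrete counterpart of (2.1). Error estimates of essentially first order go back to [12, 22]. The next two lemmas are auxiliary and supply the version that we need.

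**Lemma 2.1** *For $\zeta\in H^1(0,T;L^2(\Omega))\cap L^\infty(\Omega_T)$ and $t\le T$, we have*

$$\Big|\int_0^t(\chi,\zeta_t)\,ds\Big|\le C\|\zeta\|_{L^\infty(\Omega_T)}.$$

*The same holds for $\chi_h$ and $R\chi$ with the scalar product $(\cdot,\cdot)_h$.*

**Proof.** For fixed $s$, the function $\chi(s)$ is a stationary solution with zero temperature and zero source. Moreover, $|e(t)-\chi(s)|=|a(u(t))|+|\chi(t)-\chi(s)|$ holds pointwise. Hence (2.1) gives

$$\|a(u(t))\|_{L^1}+\|\chi(t)-\chi(s)\|_{L^1}\le\|a(u(s))\|_{L^1}+M(t-s).$$

Summing over a partition, we see that the variation of $\chi:[0,T]\to L^1(\Omega)$ is at most $C$. The assertion follows from summation by parts in Riemann sums. The same argument applies to $\chi_h$, and $R$ does not increase $L^1$–norms. ∎

**Lemma 2.2** *We have $\mathcal E(Pe_h,Pu_h)\le Cjh$.*

**Proof.** Extend functions on $\Omega$ by odd reflection to $2$–periodic functions. The function $w(t)=\int_0^tu\,ds$ satisfies $-\Delta w=e_0+\int_0^tf\,ds-e(t)$, so that $|\Delta w|\le C$. Put $\Delta_yw=w(\cdot+y)-2w+w(\cdot-y)$ for $|y|_\infty\le2h$.

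In the maximum norm, the operators $h^{-2}\Delta_y\exp(s\Delta)$ and $A_i\exp(-sA_h)$ on odd functions are bounded by $C\min\{h^{-2},s^{-1}\}\exp(-cs)$. Integration over $s>0$ yields

$$\|\Delta_yw\|_\infty\le Cjh^2,\qquad \|A_h^{-1}A_i\|_{\infty\to\infty}\le Cj. \tag{2.4}$$

Let $R_iv(p)$ be the mean of $v$ over the hyperplane $x_i=hp_i$ with weight $\lambda_p$. Integration by parts gives $R(-\Delta v)=\sum_iA_iR_iv$ for $v\in H^1_0(\Omega)$. Equivalently,

$$R(-\Delta v)=A_h(Rv+Dv),\qquad Dv=\sum_iA_h^{-1}A_i(R_iv-Rv).$$

The $A_i$ commute, so that $0\le A_h^{-1}A_i\le I$. The function $R_iw-Rw$ is an average of second differences of $w$. Therefore

$$\|Du\|_h\le Ch\|\nabla u\|_{L^2},\qquad \|Dw\|_\infty\le Cj^2h^2. \tag{2.5}$$

The error $\delta=e_h-Re$ solves $\delta'+A_h(u_h-Ru-Du)=0$ with $\delta(0)=0$. Hence

$$\tfrac12\|\delta(t)\|^2_{-1,h}+\int_0^t(\delta,u_h-Ru)_h\,ds=\int_0^t(\delta,Du)_h\,ds. \tag{2.6}$$

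Put $Y^2=\int_0^th^d\sum_p\int|u_h(p)-u|^2d\mu_p\,ds$. We split $\delta$ into $a(u_h)-Ra(u)$ and $\chi_h-R\chi$. By (2.5) and Lemma 2.1 with $\zeta=Dw$, the right hand side of (2.6) is at most $ChY+Cj^2h^2$.

On the left hand side, the monotonicity of $\mathcal H$ gives

$$\delta(p)(u_h-Ru)(p)+\operatorname{Cov}_{\mu_p}(e,u)=\int(e_h(p)-e)(u_h(p)-u)\,d\mu_p\ge c\int|u_h(p)-u|^2d\mu_p .$$

Each covariance is half the double integral of $(e(x)-e(x'))(u(x)-u(x'))\ge0$. Thus $\int_0^th^d\sum_p\operatorname{Cov}_{\mu_p}(e,u)\,ds$ is bounded by $C$ times the supremum over $|y|_\infty\le2h$ of

$$\int_0^t\int_{\Omega\cap(\Omega-y)}(e(x+y)-e(x))(u(x+y)-u(x))\,dx\,ds .$$

The part $a(u)$ of $e$ contributes at most $Ch^2$. For the part $\chi$, let $\sigma$ be the odd extension of $\chi-\frac12$. The integrand with $\sigma$ in place of $e$ is non–negative everywhere, so we may integrate over a whole period. The result is $-\int_0^t\int\sigma\,\partial_t\Delta_yw$, which is at most $Cjh^2$ by (2.4) and Lemma 2.1.

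Altogether, $\|\delta(t)\|_{-1,h}^2+Y^2\le Cj^2h^2$. As $\int_0^t\|u_h-Ru\|_h^2\,ds\le Y^2$, the assertion follows from (2.2). ∎

From now on, time is measured in units of $h^2$, and the final time is $\bar T=Tn^2$. We put

$$A=h^2A_h,\qquad |v|_0^2=\sum_pv(p)^2,\qquad |v|_{-1}^2=\sum_pv(p)A^{-1}v(p).$$

With $z^\pm=\max\{\pm z,0\}$ and $g_\pm=R(f^\pm)$, the scheme (2.3) becomes $e_h'+Au_h=n^{-2}(g_+-g_-)$.

A *fibre* is a set $F\subset\mathcal N$ on which the first two coordinates are fixed and the others are arbitrary. For $d=2$ it is a single site. The Green's function of the planar grid, extended constantly in the remaining variables, is a supersolution for $Av=1_F$. Hence $0\le A^{-1}1_F\le Cj$, and

$$|1_p|^2_{-1}\le Cj,\qquad |v|_{-1}^2\le Cjn^{d-2}\quad\text{if }|v|\le M1_F. \tag{2.7}$$

We now define the *particle system*. Each site $p\in\mathcal N$ is *liquid*, $\xi(p)=1$, or *solid*, $\xi(p)=0$. Particles are *hot* $(+)$ or *cold* $(-)$. All random choices below are independent.

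1. Initially, $p$ is liquid with probability $R\chi(0)(p)$. It carries Poisson numbers of hot and cold particles with means $\rho_\pm(p,0)=R\big(a(u(0))^\pm\big)(p)$.
2. Each fibre $F$ has a Poisson clock of rate $n^{-2}$. If it rings at time $t<\bar T$, then Poisson numbers of particles with means $g_\pm(p,t)$ are born at all $p\in F$. We call this an *injection*.
3. Each particle jumps to each neighbour at rate $\kappa_+=1/a_2$ or $\kappa_-=1/a_1$, according to its type. It is removed when it leaves $\mathcal N$.
4. Each particle carries *marks* at the times of a Poisson process of rate one. If a hot particle has a mark on a solid site, then it is absorbed and the site melts. If a cold particle has a mark on a liquid site, then it is absorbed and the site freezes. Both events are called *flips*.

The total number $m$ of particles bounds the number of flips and satisfies $\mathbb E\,m\le CN$.

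Steps 1 and 2 only require point values of the data. In step 2, for example, we generate a Poisson number of candidates with mean $M$ at $p$. Each draws $x$ from $\mu_p$ and becomes hot or cold with probability $f^\pm(x,t)/M$. The expected cost of steps 1 and 2 is $\mathcal O(N)$.

Let $\mathcal F_t$ be generated by the initial phases, and by the rings of the fibre clocks and the flips up to time $t$. Put $V_+=1-\xi$ and $V_-=\xi$. Let $\rho_\pm$ jump by $g_\pm1_F$ at each injection and solve

$$\rho_\pm'=-\kappa_\pm A\rho_\pm-V_\pm\rho_\pm \tag{2.8}$$

in between.

**Lemma 2.3** *Given $\mathcal F_t$, the numbers of hot and cold particles at the sites $p$ are independent and Poisson distributed with means $\rho_\pm(p,t)$. In particular, melting and freezing of $p$ have the $\mathcal F_t$–intensities $(V_+\rho_+)(p)$ and $(V_-\rho_-)(p)$.*

**Proof.** We show that the conditional generating function of the particle numbers is

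$$\Psi(z)=\exp\sum_{p,\pm}\rho_\pm(p)(z_{p,\pm}-1).$$

This is true initially, and it is preserved by injections. Between two flips the phases are fixed, the particles move independently, and we observe that none is absorbed. A Poisson family of marked trajectories, conditioned to have no member in a given set, is again Poisson, with its intensity restricted to the complement. This gives (2.8).

Observing a flip at $p$ weights each configuration with the number of particles of the relevant type at $p$, and then removes one of them. Thus $\Psi$ is replaced by a multiple of $\partial\Psi/\partial z_{p,\pm}=\rho_\pm(p)\Psi$, and it is unchanged after normalization. The intensities are the conditional expectations of the absorption rates. ∎

The functions $\rho_\pm$ will not be computed either. Instead we use the heat potentials of the observed events,

$$\hat\rho_\pm(t)=\sum_{\text{births }(p,s)}\exp(-(t-s)\kappa_\pm A)1_p-\sum_{\text{absorptions }(p,s)}\exp(-(t-s)\kappa_\pm A)1_p. \tag{2.9}$$

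The sums run over the particles of the given type and over $s\le t$, and the initial particles count as births. In the original time scale, our approximations are

$$\hat e=P(\hat\rho_+-\hat\rho_-+\xi),\qquad\hat u=P(\kappa_+\hat\rho_+-\kappa_-\hat\rho_-). \tag{2.10}$$

**Theorem 2.1** *Under the assumption (1.3), the functions (2.10) satisfy $\mathcal E(\hat e,\hat u)\le Cjh$.*

**Proof.** Put $\tilde u=\kappa_+\rho_+-\kappa_-\rho_-$ and $\delta=\rho_+-\rho_-+\xi-e_h$. By Lemma 2.3,

$$d\delta=-A(\tilde u-u_h)\,dt+d\mathcal M .$$

Here the martingale $\mathcal M$ is the compensated sum of the jumps $\pm1_p$ at flips and $(g_+-g_-)1_F$ at injections. On average, there are at most $CN$ flips and $Tn^2$ injections. The entries of $\delta(0)$ are independent, bounded and centred. Hence the product rule and (2.7) give

$$\mathbb E|\delta(t)|_{-1}^2+2\,\mathbb E\int_0^t\sum_p\delta\,(\tilde u-u_h)\,ds\le CjN. \tag{2.11}$$

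Write $\delta=(a(\tilde u)-a(u_h))+(\xi-\chi_h)+\eta$ with $\eta=\rho_+-\rho_--a(\tilde u)$. Since $a$ is Lipschitz continuous and $a(\pm\kappa_\pm\rho_\pm)=\pm\rho_\pm$, we have $|\eta|\le C\min\{\rho_+,\rho_-\}$. As $V_++V_-=1$, this implies $\eta^2\le C(V_+\rho_+^2+V_-\rho_-^2)$. From $(\chi_h-\xi)u_h\ge0$ we get

$$(\xi-\chi_h)(\tilde u-u_h)\ge(\xi-\chi_h)\tilde u\ge-\kappa_+V_+\rho_+-\kappa_-V_-\rho_- .$$

Therefore, pointwise,

$$\delta\,(\tilde u-u_h)\ge c\,(\tilde u-u_h)^2-C\sum_\pm V_\pm(\rho_\pm+\rho_\pm^2).$$

The terms $V_\pm\rho_\pm$ add up to the expected number of flips. Testing (2.8) with $\rho_\pm$ and using $\mathbb E\sum_p\rho_\pm\le\mathbb E\,m$, we find

$$2\,\mathbb E\int_0^{\bar T}\sum_pV_\pm\rho_\pm^2\,ds\le|\rho_\pm(0)|_0^2+n^{-2}\,\mathbb E\int_0^{\bar T}\sum_p(2M\rho_\pm+M^2)\,ds\le CN .$$

So (2.11) yields

$$\sup_t\mathbb E|\delta(t)|^2_{-1}+\mathbb E\int_0^{\bar T}|\tilde u-u_h|_0^2\,ds\le CjN. \tag{2.12}$$

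Next, $\hat\rho_\pm-\rho_\pm=z_1-z_2$, where $dz_i=-\kappa_\pm Az_i\,dt+d\mathcal M_i$. The process $\mathcal M_1$, including its initial value, counts the births minus their Poisson means. It is a martingale for the filtration of the clocks and births. The process $\mathcal M_2$ counts the compensated absorptions and is an $\mathcal F_t$–martingale. Treating each $z_i$ in its own filtration, we obtain as in (2.11)

$$\mathbb E|z_i(t)|_{-1}^2+2\kappa_\pm\mathbb E\int_0^t|z_i|_0^2\,ds\le CjN .$$

Hence (2.12) remains valid with $\hat\rho_\pm$ in place of $\rho_\pm$. The return to the original units multiplies both terms by $h^{d+2}$, which gives the bound $Cjh^2$. Now apply (2.2) and Lemma 2.2. ∎

## Chapter 3. Multilevel Particle Methods

We write $X\lesssim Y$ if $X\le Cj^\gamma Y$ with some $\gamma$ depending only on $d$. A quantity is *negligible* if it is $\mathcal O(n^{-\alpha})$ for every $\alpha$. A statement holds *with high probability* if it fails with negligible probability. Unions of polynomially many negligible events are negligible. This includes unions over all particles, because $\mathbb E\,m\le CN$.

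Distances are taken in the maximum norm. We imagine that each trajectory is continued as a free walk on $\mathbb Z^d$ after the particle has disappeared. Let $K_t$ denote the transition kernel of this walk, for either type. The time and length scales of level $l\ge0$ are

$$\theta_l=j^24^l,\qquad r_l=j^22^l .$$

**Lemma 3.1** *(a) Fix $\beta>0$. With high probability, up to time $n^3$, no particle moves by more than $\beta j\sqrt\vartheta$ during a time interval of any length $\vartheta\ge j^2$.*

*(b) With high probability, in each unit time interval up to $\bar T$, each particle has $\lesssim1$ jumps and marks, and each site of $\mathcal N$ is visited by $\lesssim1$ particles.*

*(c) Let $2^l\le n$ and $\theta_l\le s,s'\le48\theta_l$. Then*

$$K_{s+s'}(x-q)=\sum_{q'\in2^l\mathbb Z^d}2^{ld}K_s(q'-q)\,K_{s'}(x-q') \tag{3.1}$$

*holds up to an error whose $\ell^1$–norm with respect to $x$ is negligible.*

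**Proof.** Part (a) and the first claim in (b) follow from Bernstein's inequality, which gives failure probabilities of order $\exp(-cj^2)$.

Given the fibre clocks, the number of free walkers at $z$ at time $t$ is Poisson. Its mean is at most $M+M\Sigma$, where

$$\Sigma=\sum_{t_i\le t}K^{(2)}_{t-t_i}\big((z_1,z_2)-y_i\big).$$

Here $K^{(2)}$ is the planar kernel, and $t_i$, $y_i$ are the times and the two fixed coordinates of the injections. The sum $\Sigma$ is a Poisson integral with integrand at most one and mean at most $T$. Hence $\Sigma$, and with it the number of walkers, has bounded exponential moments. With high probability, this number is thus at most $j^2$ at all relevant sites and integer times. Together with (a), this proves (b).

For (c), write $2^{ld}1_{2^l\mathbb Z^d}(q')=\sum_\zeta\exp(i\zeta\cdot q')$ with $\zeta\in2\pi2^{-l}\{0,\dots,2^l-1\}^d$. The term $\zeta=0$ gives the left hand side of (3.1). By Parseval's identity, every other term is at most

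$$\sup_\eta\hat K_s(\eta+\zeta)\hat K_{s'}(\eta)\le\exp(-cj^2).$$

Indeed, $0<\hat K_s(\eta)\le\exp(-cs|\eta|^2)$ on $[-\pi,\pi]^d$, and one of the two frequencies has distance at least $\pi2^{-l}$ from $2\pi\mathbb Z^d$. This bounds the error pointwise. Outside a ball of polynomial radius, both sides have negligible mass by Bernstein's inequality. ∎

The shifted heat kernels will serve as a multilevel nodal basis, with (3.1) as the intergrid transfer.

A *packet of level $l$* consists of a type, a centre $q\in2^l\mathbb Z^d$, a time stamp $s\in\theta_l\mathbb Z$ and a number of particles. At time $t$ it stands for that many particles with independent, unknown positions of law $K_{t-s}(\cdot-q)$. We call $t-s$ its *age* and $q+[-r_l,r_l)^d$ its *zone*. An *obstacle* for hot particles is a solid site or a site outside $\mathcal N$. For cold particles it is a liquid site or a site outside $\mathcal N$.

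A packet of level $l$ and age at least $3\theta_{l'}$ can be *transferred* to level $l'=l\pm1$ as follows. Let $s'$ be the multiple of $\theta_{l'}$ with $\theta_{l'}\le t-s'<2\theta_{l'}$. Each particle independently chooses a centre $q'\in2^{l'}\mathbb Z^d$ with $|q'-q|<r_l/4$, with probability proportional to $K_{s'-s}(q'-q)$. It is then added to the packet of level $l'$ with centre $q'$ and stamp $s'$. *The whole transfer is one multinomial draw with $\lesssim1$ categories, however many particles are involved.*

The *multilevel particle method* generates the initial phases and the births as in Chapter 2. It then proceeds in the order of time by the following rules.

* **Fine grid motion.** New particles are *single*. Single particles have known positions and are simulated jump by jump and mark by mark. At each time $s\in\theta_0\mathbb Z$, every single particle is put into the packet of level $0$ with stamp $s$ which is centred at its position.
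* **Coarsening.** A packet of level $l$ which reaches the age $12\theta_l$ is transferred to level $l+1$.
* **Refinement.** After these operations at a time in $\theta_0\mathbb Z$, and after every flip, all non–empty packets with an obstacle in their zone are treated, from coarse to fine. A packet of level $l\ge1$ is transferred to level $l-1$. A packet of level $0$ is dissolved into single particles, with positions drawn from $K_{t-s}(\cdot-q)$ restricted to the zone.

Packets of level $l\ge1$ have age at least $\theta_l=4\theta_{l-1}$, and $12\theta_l=3\theta_{l+1}$. Hence all transfers are admissible and are covered by (3.1). Only levels with $r_l<2n$ occur, because a zone with $r_l\ge n$ always contains an obstacle. The method records the births and the flips.

**Lemma 3.2** *The method and the particle system can be coupled so that, with high probability, their births and flips coincide and each particle in a packet lies in the zone of that packet.*

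**Proof.** Give each particle in a packet a hidden position. It moves with the increments of the corresponding particle of the system, but it causes neither flips nor removal.

At a transfer, we draw the new centre $q'$ together with a new hidden position of conditional law $K_{t-s'}(\cdot-q')$. By Lemma 3.1 (c), and since the truncation to $|q'-q|<r_l/4$ discards negligible weight, the new position has the law of the old one up to a negligible error in total variation. We couple them so that they agree with high probability. Dissolution is treated in the same way.

The decisions of the method do not depend on the hidden positions. By induction, given everything the method has seen, these positions are therefore independent and have the laws attached to their packets. Since ages do not exceed $12\theta_l$, with high probability each particle stays in its zone while it belongs to a packet. After refinement, zones contain no obstacles. So the particles in packets would not have caused any flip or removal in the particle system either. The expected number of transfers of individual particles is polynomial in $n$, and a union bound completes the proof. ∎

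Each transfer has expected cost $\lesssim1$. Binomial variables can be generated in constant expected time [7]. The required values of $K_t$ are obtained with negligible error from the trapezoidal rule for their Fourier integral, using $Cr_l$ points per direction, of which only $\lesssim1$ are significant. We store packets and pending events in search trees, and we keep the number of liquid sites in each dyadic cube. Since a zone consists of $\lesssim1$ dyadic cubes, the test for obstacles and the updates after a flip also cost $\lesssim1$.

To count the operations, fix a level $l$ and put $r=2r_l$. Tile $\mathbb Z^d$ with cubes $Q$ of side $r$. Let $Q^{(k)}$ be the concentric cube of side $(2k+1)r$. Tile the time axis with half–open *windows* $I$ of length

$$\omega=C_0(k_*r)^2,\qquad k_*=2dj+3,$$

where the constant $C_0\ge1$ will be fixed in Lemma 4.1. A box $Q\times I$ is *busy* for hot particles if, at some time $t\le\bar T$ in $I$, there is a living hot particle in $Q$ and an obstacle for it in $Q^{(1)}$. Boxes which are busy for cold particles are defined in the same way.

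Let $B$ be the total number of busy boxes, for all levels and both types. Observe that $B$ depends only on the particle system.

**Theorem 3.1** *The expected work of the multilevel particle method is $\lesssim N+\mathbb E\,B$. Afterwards, the functions (2.10) can be evaluated at any point, with negligible error, at expected cost $\lesssim1$.*

**Proof.** The work and the computed values have all their moments bounded by powers of $n$. By the Cauchy–Schwarz inequality, we may therefore disregard the exceptional events of Lemmas 3.1 and 3.2.

*Refinements after a flip.* Before a flip at $z$, no zone of a non–empty packet contains an obstacle. A transfer to a finer level fills only packets whose zones lie in the old zone. So only packets whose zone contains $z$ are refined, and there are $\lesssim1$ of them. This gives $\lesssim m$ refinements in total.

*Other refinements.* These take place at times $t\in\theta_0\mathbb Z$ and concern packets which have just received particles. For a packet of level $l\ge1$, this requires $t\in\theta_{l-1}\mathbb Z$. That is clear for particles coming from level $l-1$, and it follows by downward induction for those coming from level $l+1$. A packet can receive particles only during a period of length $2\theta_l$. Hence it undergoes a bounded number of such refinements. Each of them exhibits a living particle and an obstacle in the same zone, and thus a busy box of level $l$. Each box is exhibited by $\lesssim1$ packets. This gives $\lesssim B$ refinements.

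*Single particles.* By Lemma 3.1 (b), a dissolution releases $\lesssim1$ particles. A particle remains single for a time at most $\theta_0$, at cost $\lesssim1$. Including the births, the total cost is $\lesssim m+B$.

*Coarsenings.* Suppose that a packet of level $l$ is coarsened. Trace one of its particles back to the last time when it took part in a refinement or ceased to be single. Since then its level has only increased. Summing geometric series, we find that this event took place within distance $Cr_l$ and time $C\theta_l$. So each such event accounts for $\lesssim1$ coarsenings.

It remains to evaluate (2.9), which is a fast summation of heat potentials (cf. [10]). By the method of images, we may use the kernel $K$ on $\mathbb Z^d$. Only $\lesssim1$ images of each source matter.

For each level with $\theta_l\le\bar T$ and each block $[i\theta_l,(i+1)\theta_l)$, we use (3.1) to replace the sources in this block by sources on $2^l\mathbb Z^d$ at time $(i+2)\theta_l$. Their summed weights are stored. This costs $\lesssim m$.

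For a given time $t$, put $t_l=\theta_l(\lfloor t/\theta_l\rfloor-2)^+$. The interval $[t_{l+1},t_l)$ consists of at most $12$ blocks of level $l$, which end between $2\theta_l$ and $12\theta_l$ before $t$. So (3.1) applies to them, and each contributes $\lesssim1$ significant terms at a given site. The remaining interval $[t_0,t]$ is shorter than $3\theta_0$. By Lemma 3.1 (b), it contains $\lesssim1$ significant sources, which are summed directly. Finally, $\xi(p,t)$ is looked up in the list of flips at $p$. ∎

## Chapter 4. Complexity Estimates

It remains to bound $\mathbb E\,B$. By symmetry, we only consider boxes which are busy for hot particles. We fix a level, with $r$ and $\omega$ as above, and let $S_t$ denote the set of solid sites. The system is continued beyond $\bar T$, without injections, up to time $\bar T+2\omega$.

We will use a simple version of capacity. With $\Gamma(x)=(1+|x|)^{2-d}$, put

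$$\pi(S)=\max_z\sum_{y\in S}\Gamma(z-y),\qquad \operatorname{cap}S=\max_{\emptyset\ne S'\subset S}\frac{|S'|}{\pi(S')},$$

and $\operatorname{cap}\emptyset=0$. The capacity is monotone. Since $1\le\pi(S)\le C|S|^{2/d}$ for $S\neq\emptyset$, non–empty sets satisfy

$$1\le\operatorname{cap}S\le|S|,\qquad \operatorname{cap}S\ge c\,|S|^{1-2/d}. \tag{4.1}$$

For the standard bounds on random walk kernels and Green's functions used below, see [15].

**Lemma 4.1** *Let $1\le k\le k_*-2$ and $S\subset Q^{(k)}$. With probability $\gtrsim r^{2-d}\operatorname{cap}S$, a free walk starting in $Q$ has a mark in $S$ within time $\omega$ and before it leaves $Q^{(k+1)}$.*

**Proof.** The kernel of the walk killed outside $Q^{(k+1)}$ is a product of one–dimensional kernels on intervals of length $\ell=(2k+3)r+1$. Expand these in sine functions and use $|\sin\nu\phi|\le\nu\sin\phi$ for $0\le\phi\le\pi$. For $C_1\ell^2\le t\le2C_1\ell^2$ with a suitable $C_1$, the first term dominates. So for these times the one–dimensional kernel is at least $c\,\ell^{-1}(r/\ell)^2$ between points at distance at least $r$ from the ends. We choose $C_0$ so that $2C_1\ell^2\le\omega$.

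Let $S'\subset S$ attain the capacity. Let $Z$ be the time spent in $S'$ before time $\omega$ and before leaving $Q^{(k+1)}$. The kernel bound gives $\mathbb EZ\gtrsim r^{2-d}|S'|$. From $\int_0^\omega K_t(x)\,dt\lesssim\Gamma(x)$ and the Markov property, we get $\mathbb EZ^2\lesssim\pi(S')\,\mathbb EZ$. The probability in question is at least

$$\mathbb E\big(1-\exp(-Z)\big)\ge\mathbb E\,\frac Z{1+Z}\ge\frac{(\mathbb EZ)^2}{\mathbb EZ+\mathbb EZ^2}\gtrsim r^{2-d}\frac{|S'|}{\pi(S')} .$$

This proves the lemma. ∎

For $d=2$, Lemma 4.1 allows us to charge every busy box to a flip. For $d\ge3$, a solid set of small capacity can be passed many times before it is hit. We therefore have to know how such sets come about. The next two lemmas show that cold particles cannot travel through thin solid, and that the sites frozen by one injection have a capacity comparable to their number. Put

$$\vartheta=r^2j^{-2},\qquad v=r^dj^{-2d-1}.$$

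**Lemma 4.2** *With high probability, the following holds for all cubes $U'=Q^{(k)}\subset\mathcal N$, $k\le k_*$. If a cold particle is alive and stays in $U'$ during a time interval of length $\vartheta$, then $|S_t\cap U'|\ge v$ for some $t$ in this interval.*

**Proof.** Fix the particle. Condition on the initial phases, on the births, and on the trajectories and marks of all other particles. The solid set $S'_t$ of the system without our particle is then deterministic. It coincides with $S_t$ as long as our particle is alive.

Put $\sigma=\vartheta j^{-2}\ge4$. The given interval contains at least $j^2-1$ consecutive intervals $[i\sigma,(i+1)\sigma]$. Suppose that $|S'_t\cap U'|<v$ throughout one of them. Whatever the position at its beginning, the expected time spent in $S_t'\cap U'$ during its second half is at most

$$\tfrac\sigma2\,Cv\sigma^{-d/2}=\tfrac{C\sigma}{2j}\le\tfrac\sigma8 .$$

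With probability at least $\frac12$, the walk thus spends a time at least $\sigma/4\ge1$ outside this set. With probability at least $\frac12(1-\exp(-1))$, it has a mark there. In that case it has left $U'$ or is no longer alive.

The probability of avoiding this in $j^2-1$ consecutive intervals is at most $\exp(-cj^2)$. A union bound over the particles, the cubes and the first index $i$ completes the proof. ∎

**Lemma 4.3** *Let $d\ge3$. With high probability, for every injection, the set $S$ of all sites frozen by its particles satisfies $\pi(S)\lesssim1$.*

**Proof.** Let $G$ be the Green's function of $\mathbb Z^d$, normalized by $G(0)=1$. It is superharmonic, bounded by one and comparable to $\Gamma$. Let $X_i$ be the cold particles of an injection on the fibre $F$, each stopped when it disappears.

They jump one at a time, so $\prod_i(1+G(z-X_i))$ is a supermartingale for each $z$. Since $F$ has dimension $d-2$, its initial expectation is at most

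$$\exp\Big(M\sum_{p\in F}G(z-p)\Big)\le\exp(Cj).$$

By $1+G\ge2^G$ and Markov's inequality, the final positions satisfy $\sum_iG(z-X_i)\le j^2$ with high probability. The maximum in $\pi(S)$ is attained for some $z\in\mathcal N$, so a union bound applies. ∎

**Lemma 4.4** *We have $\mathbb E\,B\lesssim N$.*

**Proof.** There are at most $Cj$ levels, so we consider one of them. For a busy box $Q\times I$, let $t$ be the first time in $I$ at which the defining condition holds. This is a stopping time. Select a hot particle which is in $Q$ at time $t$.

*Step 1: boxes near the boundary.* Let $Q^{(k_*)}\not\subset\mathcal N$. With conditional probability at least $c$, the free walk of the selected particle leaves $\mathcal N$ within time $\omega$, while it stays within distance $j\sqrt\omega\lesssim r$. Then the particle disappears near the box. Each particle disappears only once, and this event is counted for $\lesssim1$ boxes. The expected number of these busy boxes is thus $\lesssim\mathbb E\,m\le CN$.

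*Step 2: classification by capacity.* From now on let $Q^{(k_*)}\subset\mathcal N$. The numbers $\operatorname{cap}(S_t\cap Q^{(k)})$, $1\le k\le k_*$, are non–decreasing and lie between $1$ and $N=2^{dj}$. Hence they grow by a factor of at most two from $k$ to $k+2$ for some odd $k\le k_*-2$. Take the first such $k$ and the power of two $b$ with $b\le\operatorname{cap}(S_t\cap Q^{(k)})<2b$. There are $\lesssim1$ possible pairs $(k,b)$. Fix one of them, and let $B_{k,b}$ be the number of busy boxes belonging to it.

Put $U=Q^{(k+1)}$ and $U'=Q^{(k+2)}$. We call any time $t$

$$\textit{poor}\ \text{ if }\operatorname{cap}(S_t\cap U')<4b,\qquad \textit{rich}\ \text{ if }|S_t\cap U'|\ge v .$$

A box is *productive* if its window contains a poor time $t$ which is followed by a flip in $U$ during $(t,t+\omega]$. Let $Y_{k,b}$ be the number of productive boxes.

The first busy time $t$ of a box counted by $B_{k,b}$ is poor. Suppose that the walk of the selected particle has a mark in $S_t\cap Q^{(k)}$ within time $\omega$ and before it leaves $U$. Then either this mark causes a flip, or another flip in $U$ has occurred since $t$. So Lemma 4.1 gives

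$$\mathbb E\,B_{k,b}\lesssim r^{d-2}b^{-1}\,\mathbb E\,Y_{k,b}.$$

It remains to show that

$$\mathbb E\,Y_{k,b}\lesssim b\,r^{2-d}N. \tag{4.2}$$

Each flip is counted for $\lesssim1$ boxes, so that $Y_{k,b}\lesssim m$. This proves (4.2) if $b\ge r^{d-2}j^{-2d-2}$, and in particular for $d=2$.

*Step 3: small capacity.* Let $d\ge3$ and $b<r^{d-2}j^{-2d-2}$. By (4.1), at every poor time

$$|S_t\cap U'|\le Cb^{d/(d-2)}\le\min\{v/2,\ Cbr^2\}. \tag{4.3}$$

In particular, at least $v/2$ flips in $U'$ lie between any poor time and any rich time.

Since $Y_{k,b}$ is bounded by a power of $n$, we may disregard the exceptional events of Lemmas 3.1, 4.2 and 4.3. Fix $Q$. Let $\varphi$ be the number of flips in $U'$, and let $\iota$ be the number of injections whose fibre meets $U'$.

Consider the freezing of a site of $U$ at time $s$. By Lemma 3.1 (a), the responsible particle has stayed in $U'$ during that part of $[s-\vartheta,s]$ in which it existed. We call the freezing *fresh* if the particle was injected less than $\vartheta$ ago. It then stems from one of the $\iota$ injections. Otherwise, by Lemma 4.2, the interval $[s-\vartheta,s]$ contains the time $0$ or a rich time.

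We label each solid site of $U$ according to its most recent freezing. If that freezing was fresh, the label is the injection. In all other cases, including sites which have been solid from the start, the site is called *old*.

In each productive window of $Q$, choose a time $t$ as in the definition. Discard it if $[t-\vartheta,t+\omega]$ contains the time $0$, one of the $\iota$ injections, or a rich time. These intervals have bounded overlap, and in the last case they contain at least $v/2$ flips in $U'$. So at most $C(1+\iota+\varphi/v)$ times are discarded.

For a retained time $t$, no site of $U$ freezes during $(t,t+\omega]$. Consequently, a site of $S_t\cap U$ melts during this period. We charge $t$ to this melting. Each melting is charged at most three times. We count the charged meltings by their labels.

*Sites labelled by an injection.* Let $t$ be the first retained time after the injection. It is more than $\vartheta$ later, so no site receives this label after $t$. The sites which carry the label at time $t$ form a set $S'\subset S_t\cap U'$. Since $t$ is poor, Lemma 4.3 gives $|S'|\le4b\,\pi(S')\lesssim b$. Hence each injection accounts for $\lesssim b$ charged meltings.

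*Old sites.* Divide the retained times into maximal runs which are not separated by a rich time. There are at most $1+2\varphi/v$ runs. If a run extends from $t$ to $t'$, then $[t-\vartheta,t'+\omega]$ contains neither $0$ nor a rich time. So no site becomes old during $(t,t'+\omega]$. By (4.3), the run accounts for at most $Cbr^2$ meltings of old sites.

Altogether, the number of productive windows of $Q$ is

$$\lesssim b\,\iota+b\,r^2\big(1+\varphi\,r^{-d}\big).$$

There are at most $Nr^{-d}$ cubes $Q\subset\mathcal N$. Each $U'$ meets $\lesssim r^2$ fibres, so that $\mathbb E\,\iota\lesssim r^2$. The sum of $\varphi$ over all cubes is $\lesssim m$. Summation over $Q$ gives (4.2) and completes the proof. ∎

We can now state the main result.

**Theorem 4.1** *Let $d\ge2$, and consider (1.1), (1.2) on the unit cube with data satisfying (1.3). For $h=2^{-j}$ and $N=h^{-d}$, the multilevel particle method provides approximations with*

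$$\mathcal E(\hat e,\hat u)\le Cjh$$

*in an expected number of at most $Cj^\gamma N$ operations. Each point value of $\hat e$ and $\hat u$ is then available at expected cost at most $Cj^\gamma$. In particular, the accuracy $\varepsilon$ is reached with expected work $\mathcal O(\varepsilon^{-d}|\log\varepsilon|^{\gamma+d})$.*

*The exponent $\gamma$ depends only on $d$, and $C$ depends only on $d,T,M,a_1,a_2$.*

**Proof.** The bounds on the work follow from Theorem 3.1 and Lemma 4.4. By Lemma 3.2 and Theorem 3.1, the computed functions agree with (2.10) up to a negligible error, outside an event of negligible probability. The fourth moments of both are bounded by a power of $n$. Hence the error estimate of Theorem 2.1 carries over. ∎

The converse follows from Bakhvalov's classical averaging argument (cf. [18]).

**Theorem 4.2** *Let a deterministic or randomized algorithm determine $\hat u$ from adaptively chosen point values of $e_0$ and $f$. Assume that, for all data satisfying (1.3), it uses at most $W\ge1$ values on average. Then there are data with $f=0$ and smooth $e_0$, $1\le e_0\le2$, such that*

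$$\mathbb E\,\|u-\hat u\|^2_{L^2(\Omega_T)}\ge c\,W^{-2/d}.$$

**Proof.** Divide $\Omega$ into cubes of side $H=\lceil(2W)^{1/d}\rceil^{-1}$. Let $\psi_i$ be scaled copies of a fixed smooth bump function with $0\le\psi_i\le1$, one supported in each cube. Take

$$e_0=\tfrac32+\tfrac12\sum_is_i\psi_i$$

with independent, uniformly distributed signs $s_i$.

Then $u\ge0$ solves the linear heat equation $a_2u_t=\Delta u$, and it has the form $u=\bar u+\sum_is_iu_i$. Expansion in eigenfunctions gives

$$\|u_i\|^2_{L^2(\Omega_T)}\ge c\|\psi_i\|^2_{H^{-1}}\ge c\,\frac{\|\psi_i\|_{L^2}^4}{\|\nabla\psi_i\|^2_{L^2}}\ge cH^{d+2}.$$

On average, at least $H^{-d}-W\ge H^{-d}/2$ cubes contain no evaluation point. Given the random numbers of the algorithm and the values it has seen, the signs of these cubes remain independent and uniform. The mean square error, averaged over the signs, is therefore at least $cH^2$. At least one choice of signs attains this bound. ∎

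The data in Theorem 4.2 cause no change of phase. Hence, for bounded data and up to logarithmic factors, the two–phase Stefan problem (1.1) has the same randomized complexity $\varepsilon^{-d}$ as the linear heat equation.
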